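\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gap}{\mathrm{gap}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Query Lower Bound for the\\ Top Eigenvector of Asymmetric Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Zhang showed that approximating the top eigenvector of an asymmetric $d\times d$ matrix takes $\Omega(\log d/\gap)$ adaptive matrix-vector products. Their argument combines limit theorems for perturbed i.i.d.\ matrices with truncated likelihood-ratio inequalities. We prove their main theorem, with its stated constants, from rotational invariance and one estimate on the angle between two subspaces. The proof also gives: (i) a normal hard instance whose gap is exactly the prescribed one; (ii) an explicit probability bound in every dimension; (iii) the optimal leading constant for normal matrices.

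As a supplement, we show that the same argument applies to the Gaussian instance used by Chen and Zhang.
\end{abstract}

\section{Introduction}

The power method finds the top eigenvector of a well-conditioned eigenvalue problem with $O(\log d/\gap)$ matrix-vector products, where $\gap$ is the relative gap between the two largest eigenvalue moduli. For symmetric matrices, Krylov methods reduce the cost to $O(\log d/\sqrt{\gap})$, and Simchowitz, El Alaoui and Recht \cite{SER} proved that this is optimal. The main theorem of Chen and Zhang \cite[Theorems 1.1 and 3.2]{CZ} says that no such acceleration exists for asymmetric matrices.

In this paper, we simplify both halves of their proof. For the spectral half, we plant the eigenvector in a random orthogonal matrix, so that the top eigenvector and the gap are known exactly. For the estimation half, we replace information theory by Euclidean geometry.

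\paragraph{Article Structure.} Section~\ref{sec:models} defines the random matrices. Section~\ref{sec:lower} contains the main theorem and its complete proof. The later sections are supplements: Section~\ref{sec:upper} gives the matching upper bound, and Section~\ref{sec:gauss} and the appendix treat the Gaussian instance. Section~\ref{sec:summary} is a summary.

\subsection{The Lower Bound for Eigenvector Approximation}

\begin{thm}[Main theorem, informally]
Fix $\gap\in(0,1/2]$. There is a random normal matrix $M\in\R^{d\times d}$ with $\gap(M)=\gap$ on which every randomized adaptive algorithm using at most $\frac{\log d}{5\,\gap}$ products $v\mapsto Mv$ fails: with probability $1-o(1)$, its output is at distance more than $1$ from every unit top eigenvector.
\end{thm}

The formal version is Theorem~\ref{thm:main}. It contains \cite[Theorem 3.2]{CZ}, which has the same query budget, a gap of $\gap+o(1)$, and the distance $\sqrt{\gap}/2$ in place of $1$.

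\paragraph{Comparison with the Original Proof.} Chen and Zhang use $G+\lambda uu^\top$, where $G$ is Gaussian and $u$ is a random unit vector. They need an outlier theorem and the circular law to find its gap, and an alignment theorem to relate its top eigenvector to $u$. They then bound the information about $u$ with the truncated data-processing inequality, likelihood-ratio factorization and spherical tail bound of \cite{SER}. Our proof of the main theorem uses none of these. Apart from basic facts about Haar measure and conditional distributions, it quotes no result.

\paragraph{Techniques.} Our matrix stretches a hidden vector $u$ by $\lambda=1/(1-\gap)$ and acts on $u^\perp$ by a random orthogonal map. The proof has three steps.
\begin{enumerate}
\item[(i)] Applying $M$ to a subspace multiplies its overlap with $u$ by at most $\lambda$.
\item[(ii)] Every query is a combination of earlier answers and of \emph{fresh} directions, which were orthogonal to everything seen when they were introduced.
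\item[(iii)] By symmetry, the fresh directions are almost orthogonal to $u$ and to all the answers.
\end{enumerate}
The overlap therefore starts near $d^{-1/2}$ and grows by a factor of about $\lambda$ per query.

\paragraph{Related Work.} The proof in \cite{CZ} is the only earlier proof of this theorem that we know. The plan of showing that the overlap with a planted vector grows at most geometrically comes from \cite{SER}.

Splitting a query into a known part and a fresh part, and conditioning a rotationally invariant matrix on the past, are ideas we take from the block Krylov simulation of Chewi et al.\ \cite{Chewi}. Bakshi and Narayanan \cite{BN} applied that simulation to low-rank approximation. Derezi\'nski, Epperly and Meyer \cite{DEM} applied it to linear systems, and also showed that perfectly conditioned systems are hard without access to the transpose. Shamir \cite{Shamir} gave a short version of the simulation, which C.~Chen et al.\ \cite{Angle} extended to linear systems with complex normal matrices. That a spectrum on a circle obstructs Krylov methods is classical; see \cite{NRT}.

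A proof by simulation would couple the algorithm to independent Gaussian starting vectors and then analyze the block Krylov space they generate. Our angle estimate (Proposition~\ref{prop:angle}) applies directly to the algorithm's own queries and replaces both steps.

\subsection{Notation}

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. Eigenvalues are ordered by decreasing modulus, $v_1(M)$ is a unit right eigenvector for $\lambda_1(M)$, and $\gap(M)=1-|\lambda_2(M)|/|\lambda_1(M)|$. Since an eigenvector is defined only up to phase, for unit $x,y\in\CC^d$ we put
\[
\dist(x,y)=\min_{|\omega|=1}\|x-\omega y\|=\sqrt{2-2|y^*x|}.
\]
For a subspace $K\subseteq\R^d$, we write $P_K$ for the orthogonal projection onto $K$, and $\Gamma(K)$ for the group of matrices in $O(d)$ that fix every vector of $K$. The \emph{overlap} of $K$ with the hidden unit vector $u$ is $\alpha(K)=\|P_Ku\|$. It is the least $a\ge0$ such that $|u^\top x|\le a\|x\|$ for all $x\in K$.

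\section{Random Matrices with a Planted Vector}\label{sec:models}

Throughout, $d\ge2$, $\lambda>1$, and $u$ is uniform on the unit sphere of $\R^d$.

\begin{defn}[Orthogonal model]
Given $u$, draw $Q$ from the Haar measure on $\Gamma(\R u)$, and set $M=Q+(\lambda-1)uu^\top$.
\end{defn}

This matrix acts as $\lambda$ on $\R u$ and as an orthogonal map on $u^\perp$. Hence it is normal, and
\begin{equation}\label{eq:spectrum}
\lambda_1(M)=\lambda,\qquad v_1(M)=u,\qquad \gap(M)=1-1/\lambda .
\end{equation}
Moreover, $u^\top Mx=\lambda u^\top x$ and $\|Mx\|\ge\|x\|$ for all $x$. Therefore
\begin{equation}\label{eq:onestep}
\alpha(MV)\le\lambda\,\alpha(V)\qquad\text{for every subspace }V\subseteq\R^d .
\end{equation}

\begin{defn}[Gaussian model, \cite{CZ}]
Let $G$ have i.i.d.\ $\mathcal N(0,1/d)$ entries, independent of $u$, and set $M=G+\lambda uu^\top$.
\end{defn}

By the invariance of the Haar and Gaussian measures, both models have two symmetries.
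\begin{itemize}
\item[(S1)] For each $R\in O(d)$, the pair $(Ru,RMR^\top)$ has the same law as $(u,M)$.
\item[(S2)] Given $u$, for each $R\in\Gamma(\R u)$, the matrix $RM$ has the same law as $M$.
\end{itemize}

\section{Eigenvector Approximation Lower Bounds}\label{sec:lower}

\subsection{The Query Model and the Main Theorem}

\paragraph{Query model.} As in \cite{CZ}, in round $t=1,\dots,T$ the algorithm chooses $v^{(t)}\in\CC^d$ and receives $w^{(t)}=Mv^{(t)}$. It then outputs a unit vector $\hat v\in\CC^d$. Each query, and the output, is a measurable function of the earlier answers and of an independent random seed. An algorithm that stops early is padded with zero queries.

\begin{thm}\label{thm:overlap}
In the orthogonal model, for all $d\ge2$, $\lambda>1$ and $T\ge0$, every algorithm with $T$ queries satisfies
\[
\E\,|u^\top\hat v|^2\le\frac{8(T+1)^4\lambda^{2T}}{d}.
\]
\end{thm}

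The main theorem is an immediate consequence.

\begin{thm}[Main theorem]\label{thm:main}
Let $\gap\in(0,1/2]$ and $d\ge2$. There is a random normal matrix $M\in\R^{d\times d}$ with $\gap(M)=\gap$ such that every algorithm with $T\le\frac{\log d}{5\,\gap}$ queries satisfies
\[
\PP\big(\dist(\hat v,v_1(M))\le1\big)\le32\Big(1+\frac{\log d}{5\,\gap}\Big)^4d^{-1/5}.
\]
In particular, for fixed $\gap$, the probability that $\|\hat v-v_1(M)\|^2\le\gap/4$ tends to $0$ as $d\to\infty$, uniformly over such algorithms.
\end{thm}

\begin{proof}
Take the orthogonal model with $\lambda=1/(1-\gap)$. By \eqref{eq:spectrum}, its gap is $\gap$, and the event in the display is $|u^\top\hat v|^2\ge1/4$. Since $\log\lambda\le\lambda-1\le2\,\gap$, we have $\lambda^{2T}\le d^{4/5}$. Apply Markov's inequality and Theorem~\ref{thm:overlap}.
\end{proof}

Chen and Zhang also state a bound for their particular matrix \cite[Theorem 3.1]{CZ}. The next result recovers it (see Remark~\ref{rem:CZ}). It is proved in Section~\ref{sec:gauss} and is not needed for the main theorem.

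\begin{thm}\label{thm:gauss}
Fix $\gap,\gamma\in(0,1)$ and let $\lambda=1/(1-\gap)$. In the Gaussian model, uniformly over algorithms with $\lambda^{2T}\le d^{1-\gamma}$,
\[
\PP\big(\dist(\hat v,v_1(M))\le\sqrt{\gap}/2\big)\to0\qquad(d\to\infty).
\]
\end{thm}

The rest of this section proves Theorem~\ref{thm:overlap}. Until the final step, everything applies to both models.

\subsection{Proof: Reduction to an Angle}

By conditioning on the seed, we may assume that the algorithm is deterministic. Put $v^{(T+1)}=\hat v$. Let $V_t\subseteq\R^d$ be the span of the real and imaginary parts of $v^{(1)},\dots,v^{(t)}$, with $V_0=\{0\}$. Splitting $\hat v$ into its real and imaginary parts gives
\begin{equation}\label{eq:output}
|u^\top\hat v|\le\alpha(V_{T+1}).
\end{equation}
For $0\le t\le T$, define
\[
K_t=V_t+MV_t,\qquad F_t=P_{K_t^\perp}V_{t+1},\qquad L_t=\R u+MV_t .
\]
Thus $K_t$ is everything seen in the first $t$ rounds, $F_t$ is the fresh part of the next query, and $L_t$ is spanned by $u$ and the answers. Their dimensions are at most $4t$, $2$ and $2t+1$, respectively. The history $Z_t=(w^{(1)},\dots,w^{(t)})$ determines $V_{t+1}$, $MV_t$, $K_t$ and $F_t$.

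For $s<t$ we have $F_s\subseteq K_t$, so $F_0,\dots,F_T$ are mutually orthogonal. Let $F$ be their sum. Since $V_{t+1}\subseteq V_t+MV_t+F_t$, induction gives
\begin{equation}\label{eq:span}
V_{t+1}\subseteq MV_t+F\qquad(0\le t\le T).
\end{equation}
The whole run is controlled by the cosine of the smallest angle between $L_T$ and $F$,
\[
\eta=\|P_{L_T}P_F\| .
\]

\begin{prop}[Growth of the overlap]\label{prop:growth}
Let $\mu\ge1$ and $\xi\ge0$. On any run with $\alpha(MV_t)\le\mu\,\alpha(V_t)+\xi$ for all $t\le T$, we have
\[
|u^\top\hat v|\le\sqrt2\,(T+1)\,\mu^T(\eta+\xi).
\]
\end{prop}

\begin{proof}
We may assume $(T+1)\eta^2\le1/2$, since otherwise the right side exceeds $1$. Put $\sigma=\sqrt{1-\eta^2}$. Bernoulli's inequality gives $\sigma^{T+1}\ge1/\sqrt2$.

By \eqref{eq:span}, a unit vector $x\in V_{t+1}$ can be written as $w+f$ with $w\in MV_t\subseteq L_T$ and $f\in F$. Then
\[
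1\ge\|w\|^2+\|f\|^2-2\eta\|w\|\|f\|=\sigma^2\|w\|^2+\big(\|f\|-\eta\|w\|\big)^2 .
\]
So $\|w\|\le1/\sigma$, and symmetrically $\|f\|\le1/\sigma$. Since $u\in L_T$, we also have $|u^\top f|\le\eta\|f\|$. Hence
\[
\alpha(V_{t+1})\le\frac{\alpha(MV_t)+\eta}{\sigma}\le\frac{\mu\,\alpha(V_t)+\xi+\eta}{\sigma}.
\]
Starting from $\alpha(V_0)=0$, we get $\alpha(V_{T+1})\le(\eta+\xi)\sum_{j=0}^T\mu^j\sigma^{-j-1}$. Now use \eqref{eq:output}.
\end{proof}

\subsection{Proof: Observations on Symmetry}

To bound $\eta$, we need to know which symmetries survive the queries. The following standard fact says that an observation preserves those symmetries that fix the observed value.

\begin{lemma}\label{lem:condition}
Let a compact group $\Gamma$ act continuously on two Euclidean spaces, and let $\varphi$ be a continuous map between them with $\varphi(Rx)=R\varphi(x)$ for all $R\in\Gamma$. Suppose the law of $X$ is $\Gamma$-invariant. Then for almost every value $y$ of $Y=\varphi(X)$, the law of $X$ given $Y=y$ is invariant under $\{R\in\Gamma:Ry=y\}$.
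\end{lemma}

\begin{proof}
Let $\kappa(y,A)$ be a regular version of $\PP(X\in A\mid Y=y)$. For each $R\in\Gamma$, the pair $(RX,RY)$ has the law of $(X,Y)$, so $\kappa(Ry,RA)$ is also a version. By Fubini's theorem, so is the Haar average $\bar\kappa(y,A)=\int_\Gamma\kappa(Ry,RA)\,dR$. This version satisfies $\bar\kappa(Ry,RA)=\bar\kappa(y,A)$ for all $R$, $y$ and $A$. When $Ry=y$, this is the claim.
\end{proof}

\begin{lemma}\label{lem:symmetry}
For $0\le t\le T$, the following hold almost surely.
\begin{itemize}
\item[(a)] Given $Z_t$, the law of $(u,M)$ is invariant under $(u,M)\mapsto(Ru,RMR^\top)$ for $R\in\Gamma(K_t)$.
\item[(b)] Given $(u,Z_t)$, the law of $M$ is invariant under $M\mapsto RM$ for $R\in\Gamma(L_t)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $t=0$ these are (S1) and (S2). Suppose they hold for some $t<T$. Under either conditioning the next query $v=v^{(t+1)}$ is fixed, and we pass to $t+1$ by conditioning further on $w=Mv$.

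For (a), use the subgroup $\Gamma(K_t+V_{t+1})$. Its elements satisfy $(RMR^\top)v=Rw$, and those that fix $w$ form $\Gamma(K_{t+1})$. For (b), the elements of $\Gamma(L_t)$ satisfy $(RM)v=Rw$, and those that fix $w$ form $\Gamma(L_{t+1})$. In both cases Lemma~\ref{lem:condition} completes the induction.
\end{proof}

\subsection{Proof: Estimation of the Angle}

\begin{prop}\label{prop:angle}
If $d>4T$, then $\displaystyle\E\,\eta^2\le\frac{2(T+1)^2}{d-4T}$.
\end{prop}

\begin{proof}
We use one averaging bound. Let $K$ be a fixed subspace of dimension at most $4T$. Let $N\subseteq K^\perp$ be a random subspace of dimension at most $k$ whose law is $\Gamma(K)$-invariant. Then $\E P_N$ vanishes on $K$ and commutes with $\Gamma(K)$, so it is a multiple of $P_{K^\perp}$. Its trace is at most $k$, and so
\begin{equation}\label{eq:average}
\E P_N\preceq\frac{k}{d-4T}\,I .
\end{equation}

Fix $t\le T$. Let $U_t=P_{K_t^\perp}(\R u)$, and let $N_s=P_{L_s^\perp}MV_{s+1}$ for $s<T$. These have dimensions at most $1$ and $2$. Since $L_t\subseteq K_t\oplus U_t$ and $L_{s+1}=L_s\oplus N_s$, with orthogonal sums,
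\[
P_{L_T}\preceq P_{K_t}+P_{U_t}+\sum_{s=t}^{T-1}P_{N_s}.
\]
Multiply by $P_{F_t}$, which has rank at most $2$, and take expected traces.
\begin{itemize}
\item The term $K_t$ contributes $0$, because $F_t\perp K_t$.
\item Given $Z_t$, the spaces $K_t$ and $F_t$ are fixed, and the law of $U_t$ is $\Gamma(K_t)$-invariant by Lemma~\ref{lem:symmetry}(a). By \eqref{eq:average}, this term contributes at most $2/(d-4T)$.
\item Given $(u,Z_s)$ with $t\le s<T$, the spaces $L_s$, $V_{s+1}$ and $F_t$ are fixed, and the law of $N_s$ is $\Gamma(L_s)$-invariant by Lemma~\ref{lem:symmetry}(b). By \eqref{eq:average}, this term contributes at most $4/(d-4T)$.
\end{itemize}
Bounding the operator norm by the Frobenius norm and summing over $t$, we obtain
\[
\E\,\eta^2\le\sum_{t=0}^T\E\tr(P_{L_T}P_{F_t})\le\sum_{t=0}^T\frac{2+4(T-t)}{d-4T}=\frac{2(T+1)^2}{d-4T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
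If $d\le8T$, the claimed bound exceeds $1$. Otherwise, Proposition~\ref{prop:angle} gives $\E\eta^2\le4(T+1)^2/d$. By \eqref{eq:onestep}, Proposition~\ref{prop:growth} applies to every run with $\mu=\lambda$ and $\xi=0$. Therefore
\[
\E|u^\top\hat v|^2\le2(T+1)^2\lambda^{2T}\,\E\eta^2\le\frac{8(T+1)^4\lambda^{2T}}{d}.\qedhere
\]
\end{proof}

This completes the proof of the main theorem.

\begin{remark}
The main theorem, here and in \cite{CZ}, concerns products with $M$ only. The orthogonal model is easy if products with $M^\top$ are also allowed, since $M^\top M-I=(\lambda^2-1)uu^\top$.
\end{remark}

\section{Upper Bound: the Power Method on Normal Matrices}\label{sec:upper}

The classical analysis of the power method shows that the rate $\lambda^{2T}/d$ in Theorem~\ref{thm:overlap} is the right one.

\begin{prop}\label{prop:power}
Let $A$ be normal with $\gap(A)=1-1/\lambda$. Let $x$ be uniform on the unit sphere of $\CC^d$, and put $x_k=A^kx/\|A^kx\|$. Then for every $\epsilon>0$,
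\[
\PP\big(\dist(x_k,v_1(A))^2>\epsilon\big)\le2d\lambda^{-2k}/\epsilon .
\]
\end{prop}

\begin{proof}
Write $v=v_1(A)$. Expanding $x$ in an orthonormal eigenbasis gives
\[
\dist(x_k,v)^2\le2\big(1-|v^*x_k|^2\big)\le2\lambda^{-2k}/|v^*x|^2 .
\]
The variable $|v^*x|^2$ has the $\mathrm{Beta}(1,d-1)$ law, whose density is at most $d$.
\end{proof}

Fix $\gap\in(0,1)$, an accuracy $\epsilon\in(0,1]$ and a success probability in $(0,1)$. By Theorem~\ref{thm:overlap} and Proposition~\ref{prop:power}, the worst-case query complexity over real normal matrices with this gap is
\[
(1+o(1))\,\frac{\log d}{2\log\frac1{1-\gap}}\qquad(d\to\infty).
\]

\section{Remaining Proofs for the Gaussian Model}\label{sec:gauss}

In this section $M=G+\lambda uu^\top$ with $\lambda$ fixed, and limits of random variables are in probability. Two things change: \eqref{eq:onestep} holds only approximately, and $v_1(M)$ is only correlated with $u$. We use two standard facts about $G$, stated in the appendix.

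\subsection{Alignment of the Top Eigenvector}

The next lemma is the Gaussian case of \cite[Theorem 2.4]{CZ}. The resolvent expansion in its proof follows \cite{Tao,CZ}; Gram--Schmidt replaces their moment calculations.

\begin{lemma}\label{lem:align}
$|u^\top v_1(M)|^2\to1-\lambda^{-2}$.
\end{lemma}

\begin{proof}
Fix $1<\rho<r<\lambda$ and an integer $m\ge1$ with $m+2\le\rho^m$. By Lemma~\ref{lem:BY}, with probability $1-o(1)$ we have $\|G\|\le3$ and $\|G^m\|\le\rho^m$. We work on this event, where $\|G^k\|\le3^m\rho^k$ for all $k\ge0$.

Let $q_0=u$, and let $q_{k+1}$ be the normalized component of $Gq_k$ orthogonal to $q_0,\dots,q_k$. By Lemma~\ref{lem:adaptive}, $Gq_k$ is $\mathcal N(0,I/d)$ given $q_0,\dots,q_k$. Hence $\|Gq_k-q_{k+1}\|\to0$ for each fixed $k$, and by induction $\|G^ku-q_k\|\to0$. So the vectors $G^ku$ are asymptotically orthonormal.

The series $y(z)=(zI-G)^{-1}u=\sum_{k\ge0}z^{-k-1}G^ku$ is dominated by a geometric series on $|z|\ge r$, and so is the series for $z\,y(z)$. Passing to the limit term by term gives, uniformly on $|z|\ge r$,
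\begin{equation}\label{eq:resolvent}
z\,u^\top y(z)\to1,\qquad \|y(z)\|^2\to\frac1{|z|^2-1}.
\end{equation}

For $|z|\ge r$, the equation $Mv=zv$ is equivalent to $v=\lambda(u^\top v)\,y(z)$. Thus $z$ is an eigenvalue exactly when $\lambda u^\top y(z)=1$. The function $\lambda u^\top y(z)$ is real and continuous on $[r,\infty)$, equals $\lambda/r+o(1)$ at $r$, and tends to $0$ at infinity. So with probability $1-o(1)$ there is an eigenvalue in $(r,\infty)$, and $z_1=\lambda_1(M)$ has modulus at least $r$. By \eqref{eq:resolvent}, $z_1=\lambda z_1u^\top y(z_1)\to\lambda$, and
\[
|u^\top v_1(M)|^2=\lambda^{-2}\|y(z_1)\|^{-2}\to1-\lambda^{-2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

\begin{proof}
As before, the algorithm may be taken deterministic. Let $n=2T=O(\log d)$. Orthonormalize the real and imaginary parts of the $T$ queries in order. Whenever a vector is dependent on the earlier ones, use instead the first standard basis vector outside their span. This gives orthonormal $q_1,\dots,q_n$ whose span contains $V_T$. Each $q_i$ is a function of $u$ and $Gq_1,\dots,Gq_{i-1}$. By Lemma~\ref{lem:adaptive}, the matrix $B=[Gq_1,\dots,Gq_n]$ has i.i.d.\ $\mathcal N(0,1/d)$ entries given $u$. Summing the second moments of the entries, we get
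\[
\E\|u^\top B\|^2=\frac nd,\qquad \E\|B^\top P_{u^\perp}B-I_n\|^2\le\frac{n(n+1)}d .
\]

Put $\epsilon=d^{-1/2}\log^2d$. By Markov's inequality and Proposition~\ref{prop:angle}, these two norms and $\eta$ are all at most $\epsilon$ with probability $1-O(\log^{-2}d)$. On that event, every $x\in V_T$ satisfies
\[
|u^\top Mx|\le\lambda|u^\top x|+\epsilon\|x\|,\qquad \|Mx\|\ge\|P_{u^\perp}Gx\|\ge(1-\epsilon)\|x\| .
\]
For large $d$, Proposition~\ref{prop:growth} therefore applies with $\mu=\lambda/(1-\epsilon)$ and $\xi=\epsilon/(1-\epsilon)$. Since $T\epsilon\to0$, it gives
\[
|u^\top\hat v|=O\big((T+1)\lambda^T\epsilon\big)=O\big(d^{-\gamma/2}\log^3d\big),
\]
with constants independent of the algorithm. Finally, $1-\lambda^{-2}\ge\gap$, so Lemma~\ref{lem:align} yields
\[
\dist(\hat v,v_1(M))\ge|u^\top v_1(M)|-|u^\top\hat v|\ge\sqrt{\gap}-o(1)
\]
with probability $1-o(1)$.
\end{proof}

\begin{remark}\label{rem:CZ}
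For $\gap\le1/2$, taking $\gamma=1/5$ covers the whole range $T\le\frac{\log d}{5\,\gap}$. Theorem~\ref{thm:gauss} also shows that, for every $T$, the success probability is at most
\[
\exp\Big\{\frac1{\gap}-\lambda^{-4T}\,\frac{d\,\gap^3}{256}\Big\}+o(1).
\]
Indeed, the exponential exceeds $1$ if $\lambda^{4T}\ge d$, and otherwise the theorem applies with $\gamma=1/2$. This is \cite[Theorem 3.1]{CZ} with one sign corrected. That statement has $-1/\gap$ in the exponent, which cannot hold for all $T$ because $d$ queries determine $M$. Solving the equation for $\delta$ in its proof gives $+1/\gap$, as above.
\end{remark}

\section{Summary}\label{sec:summary}

We proved the main theorem of \cite{CZ} from a hard instance whose top eigenvector is explicit, a symmetry bound on one angle, and a linear recursion. The result holds in every dimension and is sharp for normal matrices, and the same argument covers the original Gaussian instance. The separate results of \cite{CZ} on matrices with general i.i.d.\ entries and on two-sided recovery of a planted pair are neither used nor reproved here.

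\appendix
\section{Technical Lemmas}

These two facts are used only in Section~\ref{sec:gauss}. In both, $G$ is a $d\times d$ matrix with i.i.d.\ $\mathcal N(0,1/d)$ entries, independent of $u$.

\begin{lemma}[Bai and Yin {\cite{BY}}; see {\cite[Theorem 5.17]{BS}}]\label{lem:BY}
For each fixed integer $k\ge1$ and each $\epsilon>0$, we have $\PP(\|G^k\|>k+1+\epsilon)\to0$ as $d\to\infty$.
\end{lemma}

\begin{lemma}\label{lem:adaptive}
Let $q_1,\dots,q_n\in\R^d$ be orthonormal, with each $q_i$ a measurable function of $(u,Gq_1,\dots,Gq_{i-1})$. Then, given $u$, the vectors $Gq_1,\dots,Gq_n$ are i.i.d.\ $\mathcal N(0,I/d)$.
\end{lemma}

\begin{proof}
Condition on $(u,Gq_1,\dots,Gq_{i-1})$. Suppose inductively that $G$ maps any orthonormal basis of $\{q_1,\dots,q_{i-1}\}^\perp$ to i.i.d.\ $\mathcal N(0,I/d)$ vectors; for $i=1$ this is rotational invariance. Choose a basis beginning with $q_i$. Then $Gq_i$ has the stated law and is independent of the images of the other basis vectors. Those images remain i.i.d.\ after conditioning on $Gq_i$, and rotational invariance gives the hypothesis for $i+1$.
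\end{proof}

\end{document}
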